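# Continuous Solvability of the Equations of Learning Is Undecidable for Piecewise Linear Networks with 28 Hidden Neurons

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A set of input-output pairs imposes a system of equations on the weights of a layered neural network. Martin showed that this system is never stably solvable when the equations outnumber the weights, and noted that the count guarantees nothing in the opposite case. We ask what can be decided in that case, with the input patterns held fixed.

Our main result is that no algorithm can decide whether the equations have a solution that depends continuously on the desired responses near the given ones. This holds for rational data and for fully connected networks with one output and one hidden layer of 28 rectifiers, or of 28 saturating linear neurons. All weights and shifts are adjustable, and the input dimension is unbounded. Martin's weaker notion of stability behaves differently. For networks with linear, shifted output neurons it is characterized by one homotopy class, and it is decidable for rational data and any continuous semialgebraic sigmoid defined over the rationals.

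## 1. INTRODUCTION

The equations that a layered network must satisfy in order to learn a set of patterns have been studied from several directions. Martin (Reference 1) used dimension theory (Reference 2) to bound the number of patterns for which they can be solved stably. Bounds in the other direction are known for generic inputs (References 3 through 5). For a given training set, deciding whether a solution exists is NP-complete for three threshold neurons (Reference 6), and complete for the existential theory of the reals for rectifier networks (References 7 and 8). For piecewise linear sigmoids, that question can always be decided by Tarski's procedure (Reference 9). In this paper, we study whether one can decide if a given training set can be learned *stably*.

The word has two natural meanings. In Martin's sense, the equations are stable if they remain solvable after every small continuous perturbation of their left members. In the sense of numerical analysis, they are stable if a solution can be chosen to vary continuously with their right members. The second meaning bears on Martin's proposal to use equation solvers as learning algorithms, since it asks whether any solver at all can be insensitive to errors in the desired responses.

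We prove that the second property is undecidable. The networks involved have one hidden layer of 28 rectifiers or saturating linear neurons, and no weight is frozen. The data are rational, and the number of patterns respects Martin's bound. The first property, in contrast, turns out to be decidable for these sigmoids at every depth and width.

Earlier negative results are of a different kind. Undecidability of training is known for sinusoidal neurons (Reference 10). Noncomputability is known when real data are accessible only through approximations (Reference 11). Continuous best approximation by networks, and differentiable optimal learning beyond capacity, have been shown to fail (References 12 and 13). The closest work is that of Franek and Krčál (Reference 14), who proved that robust solvability of *general* piecewise linear systems is undecidable. Their notion is a quantitative form of Martin's. Our decidability theorem shows that Martin's notion is not a source of undecidability for layered networks, so a different construction is needed.

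The networks are described in Section 2. In Section 3, the two notions of stability are defined and the first is characterized. Section 4 contains a universality theorem for the equations of learning, a simple example, and the main result. Consequences for learning algorithms are drawn in Section 5, and Section 6 is a summary. The longer proofs are collected in the Appendix.

## 2. LAYERED NEURAL NETWORKS AND THEIR EQUATIONS OF LEARNING

A layered neural network (LNN) with sigmoid $S$ has the transfer function

$$T_\theta(x)=W_L\,S(\cdots S(W_1x+B_1)\cdots)+B_L,\qquad (x\in R^d),$$

where $S$ is continuous and acts on each coordinate. The vector $\theta\in R^P$ collects all weights and shifts, and all of them are adjustable. The two sigmoids of main interest are

$$\sigma(t)=\max(t,0)\quad\text{(the rectifier)},\qquad \max(-1,\min(t,1))\quad\text{(the ramp)}.$$

The ramp is the simplest sigmoid that saturates in the sense of Reference 1.

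A *training set* $(J,D)$ consists of input patterns $J=(x_1,\dots,x_k)$ and a vector $D\in R^{kq}$ of desired responses, where $q$ is the number of outputs. With $F(\theta)=(T_\theta(x_1),\dots,T_\theta(x_k))$, the *equations of learning* are

$$F(\theta)=D. \tag{2.1}$$

The architecture $(d,m,1)$ has one hidden layer and one output:

$$T_\theta(x)=\beta+\sum_{j=1}^m a_jS(w_j\cdot x+\beta_j). \tag{2.2}$$

We call $\beta,\ a_j,\ a_jw_j,\ a_j\beta_j$ its *effective weights*.

Throughout, $|\cdot|$ is the maximum norm, and a piecewise linear map is continuous with finitely many affine pieces. The symbol //// closes a proof, a remark, or an example.

**Remark 2.1** - Reference 1 also applies $S$ in the input and output layers. We follow present usage and do not. A ramp at the output would not affect Theorem 4.2, because the responses can be scaled into $(-1,1)$. Sigmoids in the input layer are not considered. ////

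## 3. TWO INTERPRETATIONS OF STABILITY

**Definition 3.1** (References 1 and 2) - $D$ is a *stable value* of $F$ if there is a $\delta>0$ such that every continuous map $G$ with $\sup|G-F|<\delta$ takes the value $D$.

Martin's theorem says that $F$ has no stable value when $kq>P$.

**Definition 3.2** - Equation 2.1 is *continuously solvable at* $D$ if there is a continuous map $\Lambda$ from a neighborhood of $D$ into $R^P$ with $F(\Lambda(D'))=D'$.

Such a $\Lambda$ is a learning rule that is exact and continuous near the given responses. It is not required to be computable.

**Remark 3.1** - Each of the following conditions implies the next.

1. Equation 2.1 has a solution near which $F$ is smooth with a Jacobian of rank $kq$.
2. Equation 2.1 is continuously solvable at $D$.
3. $D$ is a stable value of $F$.
4. All responses near $D$ can be learned.

The first implication is the implicit function theorem. For the second, apply Brouwer's theorem to $D'\mapsto D+D'-G(\Lambda(D'))$ on a small ball. For the third, perturb $F$ by constants. If $S$ is semialgebraic and the data are rational, conditions 1 and 4 are first-order statements about real numbers. Conditions 2 and 3 quantify over continuous maps. ////

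Condition 3 can be characterized exactly. Let $n=kq\ge2$; when $n=1$, every value is stable. The shift of the first output neuron enters $k$ of the equations additively. Subtract the first of these from the other $k-1$ and then discard it. The remaining $n-1$ equations do not involve that shift. Write them as $F_0(\theta')=0$, with $F_0:R^{P-1}\to R^{n-1}$, and put

$$X_\delta=\{|F_0|\le\delta\},\qquad A_\delta=\{|F_0|=\delta\}.$$

Collapsing the boundary of the cube $[-\delta,\delta]^{n-1}$ to a base point turns $F_0$ into a map $F_\delta$ from $X_\delta$ to the $(n-1)$-sphere. It sends $A_\delta$ to the base point.

**Theorem 3.1** - Consider any LNN as in Section 2, with $kq\ge2$.

(a) $D$ is a stable value if, and only if, for some $\delta>0$ the map $F_\delta$ is not homotopic to the base point relative to $A_\delta$.

(b) If $S$ is semialgebraic and defined over the rationals, there is an algorithm that takes an architecture and a rational training set and decides whether $D$ is a stable value.

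Proof - See Appendix.

The reduction of stability to an extension problem is classical (Reference 2), and extension problems are the source of the undecidability in Reference 14. Here a single adjustable output shift converts the extension problem into a homotopy problem, which is decidable (Reference 15).

## 4. UNDECIDABILITY OF CONTINUOUS SOLVABILITY

We first show that a large class of systems occurs among the equations of learning.

**Definition 4.1** - A *ridge map* is a map $f:R^\nu\to R^n$ of the form

$$f(\xi)=L\xi+\sum_i C_i\,\sigma(\ell_i(\xi)), \tag{4.1}$$

where $L$ is a rational matrix, the $C_i$ are rational vectors, and the $\ell_i$ are nonzero, pairwise nonproportional rational linear forms. It has *at most $g$ classes* if there are rational points $\xi',\xi''$ such that

- every $\ell_i(\xi')$ is nonzero,
- the ratios $\ell_i(\xi'')/\ell_i(\xi')$ take at most $g$ values, and
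- the forms that share a ratio are linearly independent.

A generic choice of $\xi',\xi''$ puts each form in a class of its own, so every ridge map has finitely many classes. Since $|t|=2\sigma(t)-t$, absolute values may be used in place of $\sigma$.

**Theorem 4.1** - Let $S$ be the rectifier or the ramp, let $m\ge2$, and let $f:R^\nu\to R^n$ be a ridge map with at most $m-1$ classes. One can compute a dimension $d$, a rational training set $(J,D)$ of $k$ pairs for the architecture $(d,m,1)$, an invertible rational $k\times k$ matrix $M$, and a rational $\delta_0>0$ with the following properties.

(i) There is a continuous map $\iota$ from $\{(\xi,\eta)\in R^\nu\times R^{k-n}:|(\xi,\eta)|\le\delta_0\}$ into $R^P$ such that

$$M\big(F(\iota(\xi,\eta))-D\big)=(f(\xi),\eta).$$

Its effective weights are piecewise linear.

(ii) There is a continuous map $\zeta$ into $R^\nu$, defined for *all* $\theta$ with $|F(\theta)-D|\le\delta_0$, such that the first $n$ coordinates of $M(F(\theta)-D)$ equal $f(\zeta(\theta))$. It is locally Lipschitz in the effective weights, with a computable constant.

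Proof - See Appendix.

Thus, near $D$, solving the equations of learning is the same problem as solving $f(\xi)=v$. Universality theorems for the solution set of a single system go back to Mnëv (Reference 16), and an algebraic one for networks is in Reference 8. Theorem 4.1 must hold while every response varies independently, so the weights cannot be held in place by redundant equations. They are held by convexity instead.

**Example 4.1** - Let $f(\lambda,r)=(\lambda,\ r+|r-\lambda|-|r+\lambda|)$. This map has degree one at the origin, so the origin is a stable value. Fix $\lambda>0$ and let the second right member increase from $-2\lambda$ to $2\lambda$. The solution $r$ must go from $-4\lambda$ to $4\lambda$. A continuous solution would pass through $-2\lambda$, $0$, and $2\lambda$, all of which give the right member $0$. This is impossible. By Theorem 4.1, three hidden neurons suffice for a training set that is stable but not continuously solvable. ////

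The main construction is a fold of this kind that can be bypassed, but only by traveling through a given complex.

**Fact 4.1** (References 17 and 18) - There is a finitely presented group for which no algorithm decides whether a word $\omega$ in the generators equals the identity.

Fix such a group. Given $\omega$, attach an annulus to the presentation complex along one boundary circle, by the loop $\omega$. The free boundary circle is contractible exactly when $\omega=1$. Triangulate the resulting space, split the free circle at two vertices into arcs $K_0$ and $K_1$, and subdivide barycentrically. This computes a complex $K$ with vertices $1,\dots,N$, $N\ge3$, and the following properties.

- Every set of pairwise adjacent vertices spans a simplex.
- $K_0$ and $K_1$ are arcs from vertex 1 to vertex 2. Each misses some vertex, and each contains every simplex spanned by its own vertices.
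- The two arcs are homotopic with fixed endpoints if, and only if, $\omega=1$.

We realize $K$ in $R^N$ by barycentric coordinates.

Introduce real variables $p,r,s_1,s_2$, a variable $z_i$ for each vertex, and a variable $y_{ij}$ for each nonadjacent pair $i<j$. Let $Z$ be the sum of all the $z_i$. Let $Z_0$ and $Z_1$ be the sums over the vertices outside $K_0$ and outside $K_1$, respectively. Put

$$\chi(t)=\min(\sigma(t),1)=\tfrac12(1+|t|-|t-1|),$$

and note that $\chi(|t|)=\chi(t)+\chi(-t)$. Let $Q(p,r,z,y)$ be the sum of the following terms.

- (Q1) $\chi(-z_i)+\chi(z_i-1)$, for each vertex $i$.
- (Q2) $\chi(Z-1)+\chi(2-2Z)$.
- (Q3) $\chi(|r-z_2+z_1|)$.
- (Q4) $\chi(|2y_{ij}-z_i|)$, for each nonadjacent pair.
- (Q5) $\chi(y_{ij})+\chi(-z_j)-\chi(y_{ij}-z_j)$, for each nonadjacent pair.
- (Q6) $\chi(Z_0-3p)$.
- (Q7) $\chi(Z_1-3+3p)$.

Each term lies in $[0,1]$. For (Q5), this follows because $\chi$ is subadditive and nondecreasing. Let $A$ be the number of terms, and put

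$$\tau=\frac1{16N^2},\qquad c=A+6-\tau,$$

$$\varphi(r)=c\Big(r-1-\tfrac12|r+1|-\tfrac12|r-1|+|r-2|\Big),$$

$$\psi(p,s)=3+\tfrac12\big(|s_1+3p|-|s_1-3p|\big)+\tfrac12\big(|s_2+3(1-p)|-|s_2-3(1-p)|\big).$$

The function $\varphi$ rises with slope $c$ until $r=-1$ and is zero on $[-1,1]$. It then falls to $\varphi(2)=-c$ and rises again with slope $c$. For $p\in[0,1]$, the range of $\psi$ is $[0,6]$. Define

$$h(p,r,z,y,s)=\varphi(r)+Q(p,r,z,y)+\psi(p,s). \tag{4.2}$$

The idea is as follows. For $p\in[0,1]$ we have $h\le\tau$ at $r=2$. A continuous solution of $h=e$, followed as $e$ increases, must therefore cross $-1\le r\le1$ while $Q$ is nearly zero. In doing so, $z$ travels through $K$ from vertex 1 to vertex 2. It travels along $K_0$ if $p=0$ and along $K_1$ if $p=1$.

It remains to make the equation homogeneous. Write $h=cr+h_0$. Then $h_0$ is a constant plus a linear combination of absolute values of affine functions. Hence

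$$H(\lambda,p,r,z,y,s)=cr+|\lambda|\,h_0\big((p,r,z,y,s)/\lambda\big)$$

extends to $\lambda=0$ as $cr$ plus a combination of absolute values of linear forms. Define the ridge map

$$f(\lambda,p,r,z,y,s)=(\lambda,\ p,\ H)\in R^3. \tag{4.3}$$

**Proposition 4.1** - The map $f$ has at most 27 classes. Its restriction to $z=y=s=0$ has an isolated zero of degree one at the origin.

**Proposition 4.2** - If $\omega=1$, there is a piecewise linear map $\xi$ on $R^3$ with $f(\xi(v))=v$ and $|\xi(v)|\le C|v|$. The constant $C$ can be computed from $K$ alone.

**Proposition 4.3** - One can compute from $K$ a rational $\varepsilon_1>0$ with the following property. If, for some $\rho>0$, a continuous map $\xi$ satisfies $|f(\xi(v))-v|\le\varepsilon_1\rho$ for all $|v|\le\rho$, then $\omega=1$.

The three propositions are proved in the Appendix. We can now state the main result.

**Theorem 4.2** - Let $S$ be the rectifier or the ramp, and fix $m\ge28$. From a word $\omega$ one can compute a dimension $d$, a rational training set $(J,D)$ for the architecture $(d,m,1)$, and positive rationals $\delta,\varepsilon$ such that the following hold.

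(a) $D$ is a stable value of $F$. In particular, $k\le P$ and all responses near $D$ can be learned.

(b) If $\omega=1$, the equation $F(\Lambda(D'))=D'$ has a continuous solution on $|D'-D|\le\delta$, with piecewise linear effective weights.

(c) If $\omega\ne1$ and $0<\delta'\le\delta$, then every continuous map $\Lambda$ from $\{|D'-D|\le\delta'\}$ into $R^P$ has

$$\max_{D'}|F(\Lambda(D'))-D'|>\varepsilon\delta'.$$

Consequently, no algorithm decides continuous solvability for these architectures, even when $D$ is promised to be a stable value.

Proof - By Proposition 4.1, Theorem 4.1 applies to the map $f$ of Equation 4.3.

Restrict $\iota$ to $z=y=s=0$. Its domain is then a $k$-dimensional ball on which $F\circ\iota-D$ has an isolated zero of degree $\pm1$. Such a zero survives all small continuous perturbations of $F$. This gives (a).

For (b), put $(v,\eta)=M(D'-D)$ and $\Lambda(D')=\iota(\xi(v),\eta)$, with $\xi$ from Proposition 4.2. This is defined on a ball whose radius $\delta$ can be computed from $C$, $M$, and $\delta_0$. We also take $2\delta\le\delta_0$.

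For (c), let $\varepsilon=\min\big(1,\ \varepsilon_1/(\|M\|\,\|M^{-1}\|)\big)$. Suppose that $\Lambda$ has error at most $\varepsilon\delta'$, and put $\rho=\delta'/\|M^{-1}\|$. By Theorem 4.1(ii), the map

$$\xi(v)=\zeta\big(\Lambda(D+M^{-1}(v,0))\big),\qquad(|v|\le\rho), \tag{4.4}$$

is continuous and satisfies $|f(\xi(v))-v|\le\|M\|\varepsilon\delta'\le\varepsilon_1\rho$. Proposition 4.3 gives $\omega=1$. The last assertion follows from Fact 4.1. ////

## 5. APPLICATIONS

In this section, $S$ is the rectifier or the ramp, and the architecture is $(d,m,1)$ with $m\ge28$ fixed.

The first application concerns iterative solvers. By a *continuous descent method* on a set of responses we mean a sequence of continuous maps $\theta_0(D'),\theta_1(D'),\dots$ along which the squared error $\|F(\theta_t(D'))-D'\|_2^2$ never increases. The starting point and the steps may be tailored to the training set.

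**Theorem 5.1** - No algorithm decides, given a rational training set and a rational $\delta>0$, whether some continuous descent method drives the error to zero for every $D'$ with $|D'-D|\le\delta$.

Proof - Use the instances of Theorem 4.2. If $\omega=1$, take $\theta_t=\Lambda$. If $\omega\ne1$, the sets on which the Euclidean error at step $t$ is at least $\varepsilon\delta$ are compact, nonempty, and nested. They have a common point, at which the method fails. ////

Next, define the *condition number* of a training set as the infimum of the Lipschitz constants of the effective weights of $\Lambda$, over all continuous local solutions $\Lambda$ at $D$. It measures how much the best learning rule amplifies errors in the responses.

**Theorem 5.2** - No computable function of a rational training set bounds its condition number in all cases where that number is finite.

Proof - Suppose there were such a function, and evaluate it on the training set of $\omega$. If $\omega=1$, the condition number is finite by Theorem 4.2(b). Equation 4.4 then gives an exact local solution of $f(\xi)=v$ with a computable Lipschitz bound. The proof of Proposition 4.3 turns it into a map $\Psi$ from a rectangle into $K$, again with a computable Lipschitz bound. Two opposite sides of the rectangle go to the vertices 1 and 2, and the other two go into $K_0$ and $K_1$.

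On a triangular grid of computable mesh, $\Psi$ has a simplicial approximation with the same boundary conditions. Conversely, any simplicial map with these boundary conditions shows that $\omega=1$. A finite search would therefore decide whether $\omega=1$, contrary to Fact 4.1. ////

This passage from undecidability to noncomputable growth follows an idea of Nabutovsky (Reference 19).

**Remark 5.1** - For any sound, effectively axiomatized theory, there is a rational training set that is not continuously solvable, although the theory cannot prove this. Otherwise the words $\omega\ne1$ could be enumerated, as the words $\omega=1$ can, and Fact 4.1 would fail. Hence no family of effectively checkable obstructions, whether algebraic or topological, is complete. ////

## 6. SUMMARY AND CONCLUSIONS

Two kinds of stability were examined for training sets within Martin's capacity bound. The first, stability of the value $D$, was shown to be governed by one homotopy class and to be decidable for rational data and semialgebraic sigmoids. The second, continuous dependence of the weights on the responses, was shown to be undecidable for one hidden layer of 28 rectifiers or ramps. Even when a Lipschitz solution exists, its sensitivity admits no computable bound.

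These are worst-case results. The input patterns are fixed, their dimension grows with the word, and they satisfy exact linear relations. We have not treated perturbations of the inputs, fixed input dimension, or analytic sigmoids such as the hyperbolic tangent. No attempt was made to minimize the number 28.

## Appendix

### PROOFS OF THEOREMS 3.1 AND 4.1 AND PROPOSITIONS 4.1 THROUGH 4.3

**Proof of Theorem 3.1** - (a) Stability is unchanged by a homeomorphism of the domain or an invertible affine map of the range. Replace the distinguished shift by the residual $b$ of the discarded equation. The question becomes whether $0$ is a stable value of $G(\theta',b)=(F_0(\theta'),b)$.

We recall the classical criterion. The value $0$ is unstable exactly when, for every $\delta>0$, the restriction of $G$ to $\{|G|=\delta\}$ extends to a map from $\{|G|\le\delta\}$ into the boundary of $[-\delta,\delta]^n$. Indeed, such an extension gives a perturbation of size at most $2\delta$ with no zero. Conversely, suppose that $G'$ has no zero and $|G'-G|<\delta/2$. Use $G'$ where $|G|\le\delta/2$, interpolate linearly to $G$ where $|G|=\delta$, and normalize.

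Put $I=[-\delta,\delta]$. Then

$$\{|G|\le\delta\}=X_\delta\times I,\qquad \{|G|=\delta\}=(A_\delta\times I)\cup(X_\delta\times\partial I).$$

In the boundary of $I^n$, collapse to a point all faces except the one where $b=\delta$. This is a homotopy equivalence of spheres, so by Borsuk's homotopy extension theorem (Reference 2) it does not affect extendability. After the collapse, the map to be extended equals $F_\delta$ on $X_\delta\times\{\delta\}$ and is constant on $(A_\delta\times I)\cup(X_\delta\times\{-\delta\})$. An extension is precisely a null-homotopy of $F_\delta$ relative to $A_\delta$.

(b) We use Tarski's procedure and the effective forms of semialgebraic triangulation and of Hardt's theorem (Reference 9). The latter says that a continuous semialgebraic function is trivial, compatibly with given semialgebraic subsets, over the intervals between finitely many values.

Compute a rational $\delta_1>0$ such that $|F_0|$ is trivial over $(0,\delta_1]$. For $\delta<\delta_1$, the set $Y=\{\delta\le|F_0|\le\delta_1\}$ is a product of $A_{\delta_1}$ with an interval. The inclusion $(X_{\delta_1},A_{\delta_1})\subset(X_{\delta_1},Y)$ is therefore a homotopy equivalence of triangulable pairs. Extend $F_\delta$ over $Y$ by the base point. Enlarging the cube deforms this extension into $F_{\delta_1}$ relative to $A_{\delta_1}$. Thus $F_\delta$ is null-homotopic if, and only if, $F_{\delta_1}$ is. Also, an extension for $\delta_1$ in part (a) gives one for every larger $\delta$ by radial projection. So it suffices to test $\delta_1$.

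Hardt's theorem for the function $|\theta'|$ retracts $(X_{\delta_1},A_{\delta_1})$ onto its part in a ball of computable radius. Triangulate this compact pair. Identify the sphere semialgebraically with the boundary of a simplex, with the base point as a vertex. Subdivide until a simplicial approximation of $F_{\delta_1}$ is found; Tarski's procedure checks the star condition.

For $n\ge3$, we apply the theorem of Filakovský and Vokřínek (Reference 15): there is an algorithm that decides whether two simplicial maps between finite simplicial sets, with simply connected target, are homotopic relative to a given subcomplex. For $n=2$, the target is a circle, and one only has to test whether a relative integral cohomology class vanishes. ////

Two lemmas are needed for Theorem 4.1. The first forces every hidden neuron to act as a convex function wherever the response is not too large. Consider the normal form

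$$T(x)=b+\sum_{j=1}^m\min\big(\sigma(v_j(x)),\,h_j\big), \tag{A.1}$$

with affine functions $v_j$. For the ramp, Equation 2.2 always has this form, with

$$v_j=a_j(w_j\cdot x+\beta_j)+|a_j|,\qquad h_j=2|a_j|,\qquad b=\beta-\sum_j|a_j|.$$

For the rectifier, it has this form when all $a_j>0$, with $v_j=a_j(w_j\cdot x+\beta_j)$, $h_j=\infty$, and $b=\beta$. Conversely, a normal form with positive heights $h_j$ is realized by taking $a_j=h_j/2$ for the ramp and $a_j=1$ for the rectifier.

**Lemma A.1** - Given a rational $h_*>0$, one can compute rational input-output pairs with inputs on a line, and a rational $\mu_0>0$, such that:

(a) Every network that matches these responses within $\mu_0$ has the form of Equation A.1, with $b+h_j>h_*$ for all $j$.

(b) All responses within $\mu_0$ of the given ones are matched exactly by a choice of $b$, of the heights, and of the restrictions of the $v_j$ to the line. This choice depends affinely on the responses, has positive heights, and has $b=0$ at the given responses.

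Proof - For the rectifier, use the inputs $t=0,1,\dots,2m$ with responses $\sum_j\sigma(t-2j+3/2)$. All $2m-1$ second differences equal $1/2$, and they remain positive if $\mu_0\le1/10$. A neuron contributes to at most two second differences, with the sign of $a_j$. Hence all $m$ of the $a_j$ are positive, which gives (a). Near the displayed solution, the equation at $0$ determines $b$, and those at $2j-1$ and $2j$ then determine $v_j$ in turn. This gives (b).

For the ramp, use the inputs $t=0,1,\dots,3m$. The responses are a piecewise linear function $\Phi$ of $(b,h,v)\in R\times[0,\infty)^m\times R^{2m}$, with values in $R^{3m+1}$. Near $h_j=2$, $v_j(t)=t-3j+5/2$, the equations determine $b,v_1,h_1,v_2,h_2,\dots$ in turn. So the image of $\Phi$ has interior.

Divide the domain into finitely many closed rational polyhedra on which $\Phi$ is affine. The images of their proper faces, and of the polyhedra on which $\Phi$ is singular, form a closed, nowhere dense set. Choose a rational response vector in the image of $\Phi$ and outside this set. It has finitely many preimages. Each has all $h_j>0$, and $\Phi$ is affine and invertible near each. Nearby responses have preimages only near these.

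Subtract from all responses the least value of $b$ among the preimages. Now one preimage has $b=0$, and all have $b+h_j>0$. Since $\Phi$ is positively homogeneous, multiplying the responses by a large integer makes all $b+h_j>h_*$. A small $\mu_0$ gives (a) and (b). ////

**Lemma A.2** - Let $m\ge2$, and let $1,v_1^0,\dots,v_m^0$ be linearly independent rational affine functions on an affine space $E$. Put $T^0=\sum_j\sigma(v_j^0)$. Let $\Omega$ be the set where all $v_j^0$ are nonzero and at least one is positive. Given a rational $\varepsilon_0>0$, one can compute a finite rational set $\Omega_0\subset\Omega$ and a rational $\gamma>0$ such that

$$\Big|b+\sum_j\sigma(v_j)-T^0\Big|\le\gamma\quad\text{on }\Omega_0$$

implies, after a permutation, that the coefficients of each $v_j$ differ from those of $v_j^0$ by less than $\varepsilon_0$.

Proof - For $t=1,2,\dots$, try the first $t$ rational points of $\Omega$ with $\gamma=1/t$. Tarski's procedure checks each trial, so we need only show that one succeeds. Suppose that all fail, with counterexamples $T_t=b_t+\sum_j\sigma(v_{jt})$.

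The convex hull of $\Omega$ is $E$, because $m\ge2$. The convex functions $T_t$ are therefore locally bounded above, uniformly in $t$. They converge at the rational points of $\Omega$. Hence a subsequence converges locally uniformly to a convex function $T_\infty$ that equals $T^0$ on $\Omega$.

Pass to a further subsequence along which each $v_{jt}$ either converges, or tends to infinity in norm and converges after normalization. In the second case the normalized limit is a nonzero constant. Otherwise a second difference of $T_t$ across its zero set would be unbounded, since every summand is convex. Such a summand is thus affine on any given ball for large $t$. So $T_\infty$ is an affine function plus the limits of the convergent summands.

Now $T_\infty$ has a crease along an open part of each of the $m$ distinct hyperplanes $\{v_j^0=0\}$, namely where another $v_i^0$ is positive. Thus all $m$ sequences converge, with one limit for each hyperplane. Comparing the jumps of the gradient shows that the limits are $\pm v_j^0$, after a permutation. Since $\sigma(-v)=\sigma(v)-v$, the sum of those $v_j^0$ that occur with a minus sign is constant on $\Omega$. By linear independence there are none. So $v_{jt}\to v_j^0$, a contradiction. ////

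**Proof of Theorem 4.1** - Put $g=m-1$. Using $\sigma(-t)=\sigma(t)-t$ and rescaling, we may assume that $\ell_i(\xi')=1$ in Equation 4.1. Choose rationals $\vartheta_1<\dots<\vartheta_g$ and put $\vartheta_{g+1}=\infty$, so that each ratio $\ell_i(\xi'')$ lies in an interval $(\vartheta_{j(i)},\vartheta_{j(i)+1})$ and different ratios lie in different intervals.

*The core inputs.* Let $V$ be the direct sum of the space of linear forms on $R^\nu$ and a space with basis $o_1,\dots,o_m,o_*,\pi_1,\dots,\pi_n$. For $l=1,\dots,n$, define the forms

$$e_{ml}=\text{row }l\text{ of }L,\qquad e_{jl}=-\sum_{i:\,j(i)\ge j}C_{il}\,\ell_i\quad(j\le g),\qquad e_{*l}=0,$$

and the numbers

$$\alpha_l=\frac1g\Big(\sum_iC_{il}+\sum_{j=1}^m e_{jl}(\xi')\Big).$$

Let $\mathbf 1$ be the linear functional on $V$ with $\mathbf 1(\ell)=\ell(\xi')$, $\mathbf 1(o_j)=\mathbf 1(o_*)=1$, and $\mathbf 1(\pi_l)=\alpha_l$. Put $E=\{\mathbf 1=1\}$. Affine functions on $E$ are the same as linear functionals on $V$.

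Define reference neurons $v_1^0,\dots,v_m^0$ as follows. On forms, $v_j^0(\ell)=\ell(\xi'')-\vartheta_j\ell(\xi')$ for $j\le g$, and $v_m^0(\ell)=0$. Each $v_j^0$ equals $1$ at $o_j$ and $o_*$, equals $-1$ at the other $o_i$, and vanishes at every $\pi_l$. Evaluation at $o_1,\dots,o_m,o_*$ shows that $\mathbf 1,v_1^0,\dots,v_m^0$ are linearly independent.

The core inputs are the following points of $E$, for $j\in\{1,\dots,m,*\}$:

$$\ell_i,\qquad o_j,\qquad x_{jl}=\kappa_{jl}\,o_j+\epsilon(\pi_l-e_{jl}),\quad\text{where }\ \kappa_{jl}=1-\epsilon\big(\alpha_l-e_{jl}(\xi')\big).$$

The rational $\epsilon>0$ is so small that the reference neurons have the same signs at $x_{jl}$ as at $o_j$. The desired responses are the values of $T^0=\sum_j\sigma(v_j^0)$.

Let $v_j=v_j^0+u_j$, where each $u_j$ has coefficients less than $\varepsilon_0$ in absolute value. Choose $\varepsilon_0$ so that no nonzero sign at a core input changes and these $m$ neighborhoods are disjoint. Put $u_*=\sum_{j=1}^m u_j$ and $\mathcal R=\sum_j\sigma(v_j)-T^0$. Define $\xi(u)\in R^\nu$ by $u_m(\ell)=\ell(\xi(u))$ for all forms $\ell$. Then

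$$\mathcal R(\ell_i)=\sigma\big(\ell_i(\xi(u))\big)+\sum_{j\le j(i)}u_j(\ell_i),\qquad \mathcal R(o_j)=u_j(o_j),\qquad \mathcal R(x_{jl})=u_j(x_{jl}). \tag{A.2}$$

Put $\Delta_{jl}=\big(\mathcal R(x_{jl})-\kappa_{jl}\mathcal R(o_j)\big)/\epsilon$, so that $\Delta_{jl}=u_j(\pi_l-e_{jl})$. Then $\Delta_{*l}-\sum_{j=1}^m\Delta_{jl}=\sum_{j=1}^m u_j(e_{jl})$, and the definition of the $e_{jl}$ gives

$$f_l(\xi(u))=\sum_iC_{il}\,\mathcal R(\ell_i)+\Delta_{*l}-\sum_{j=1}^m\Delta_{jl}. \tag{A.3}$$

Adding $1$ to all values of $\mathcal R$ changes the right member by $\sum_iC_{il}+\sum_{j=1}^m e_{jl}(\xi')-g\alpha_l=0$. Thus Equation A.3 also holds with $\mathcal R+b$ in place of $\mathcal R$, for any constant $b$.

*The guard inputs.* Take $\Omega_0$ and $\gamma$ from Lemma A.2. Choose a rational $\mu\in(0,\gamma/4]$ smaller than all $|v_j^0(x)|$ with $x\in\Omega_0$. For each $x\in\Omega_0$, enlarge the input space by two new coordinate directions $d_x$ and $d_x'$. Add the four inputs

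$$x+d_x,\qquad x-d_x,\qquad x+d_x',\qquad x+2d_x'.$$

Extend the reference neurons by the slopes below, all others being zero, and use the values of the extended $T^0$ as responses.

Along $d_x$, give neuron 1 the slope $|v_1^0(x)|+\mu$ and neuron 2 the slope $-|v_2^0(x)|-\mu$. Of the two inputs, neuron 1 is active only at $x+d_x$, and neuron 2 only at $x-d_x$. We have

$$\tfrac12\big(T^0(x+d_x)+T^0(x-d_x)\big)=T^0(x)+\mu. \tag{A.4}$$

Along $d_x'$, choose $j$ with $v_j^0(x)>0$, and choose $i\ne j$. Give neuron $i$ the slope $-\tfrac12\big(v_i^0(x)+\mu\,\mathrm{sign}\,v_i^0(x)\big)$. It is active at exactly one of the two inputs, while neuron $j$ is active at both. We have

$$2T^0(x+d_x')-T^0(x+2d_x')=T^0(x)-\mu. \tag{A.5}$$

No reference neuron vanishes at a guard input. In each direction, the two responses are therefore, near the reference, an invertible affine function of the slopes of the two neurons named.

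*The remaining inputs.* Apply Lemma A.1 with $h_*$ exceeding all core and guard responses by more than $\mu$. Place its line in two further dimensions, so that an affine function can be prescribed on it independently of its values on the space built so far. Rational coordinates identify the whole input space with $R^d$. This completes $(J,D)$.

Let the first $n$ rows of $M$ be the linear combinations in Equation A.3. Let the other rows select the responses at all inputs other than the $x_{*l}$. Then $M$ is invertible.

*Proof of (ii).* Suppose that $|F(\theta)-D|\le\min(\mu,\mu_0)$. By Lemma A.1(a), the network has the form of Equation A.1. At a core or guard input, its $j$th summand is at most $T(x)-b<h_*-b<h_j$. So at these inputs $T$ agrees with the convex function $\tilde T=b+\sum_j\sigma(v_j)$. For $x\in\Omega_0$, convexity and Equations A.4 and A.5 give

$$T^0(x)-4\mu\ \le\ 2\tilde T(x+d_x')-\tilde T(x+2d_x')\ \le\ \tilde T(x)\ \le\ \tfrac12\big(\tilde T(x+d_x)+\tilde T(x-d_x)\big)\ \le\ T^0(x)+2\mu .$$

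By Lemma A.2, a permutation brings the restriction of each $v_j$ to $E$ within $\varepsilon_0$ of $v_j^0$. This permutation is unique and locally constant in $\theta$. Define $\zeta(\theta)=\xi(u)$. It is a fixed linear function of the relabeled neuron $v_m$, which gives the Lipschitz assertion. Equation A.3 gives the required identity.

*Proof of (i).* Let $(\xi,\eta)$ be small, so that $\eta$ prescribes all responses except those at the $x_{*l}$. Choose the parameters in the following order.

1. Take $b$, the heights, and the neurons on the line from Lemma A.1(b).
2. Put $u_m(\ell)=\ell(\xi)$ on forms.
3. Solve the equations at the $\ell_i$ in Equations A.2. This is possible because the partial sums $u_1+\dots+u_j$, $j\le g$, may be chosen independently, and the forms with $j(i)=j$ are linearly independent.
4. Solve the equations at the $o_j$ for $u_j(o_j)$, and the equation at $o_*$ for $u_1(o_*)$. Set the other values at these points to zero.
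5. Solve the equations at $x_{jl}$, $j\le m$, for $u_j(\pi_l)$.
6. Solve each pair of guard equations for its two slopes.

With fixed linear right inverses, every step is piecewise linear in $(\xi,\eta)$ and gives the reference values at the origin. For small $(\xi,\eta)$ the required sign patterns hold, and no neuron reaches its height at a core or guard input. Equation A.3 now gives (i). Only finitely many strict inequalities between rational piecewise linear functions have been used, so $\delta_0$ can be computed. ////

**Proof of Proposition 4.1** - Up to proportionality, the forms inside absolute values in $H$ are among the following 18 single forms:

$$\lambda;\qquad r+\lambda,\ \ r-\lambda,\ \ r-2\lambda;\qquad s_1\pm3p,\ \ s_2\pm3(\lambda-p);\qquad Z-\lambda,\ \ Z-2\lambda,\ \ 2Z-\lambda;$$

$$r-z_2+z_1+\{0,\pm\lambda\};\qquad Z_0-3p-\{0,\lambda\};\qquad Z_1+3p-\{3\lambda,4\lambda\};$$

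and the following 11 families, indexed by vertices or by nonadjacent pairs:

$$z_i+\{\lambda,0,-\lambda,-2\lambda\};\qquad 2y_{ij}-z_i+\{0,\pm\lambda\};\qquad y_{ij}-\{0,\lambda\};\qquad y_{ij}-z_j-\{0,\lambda\}.$$

Each family is linearly independent, since each member contains a variable absent from the others.

Restrict to the subspace on which all $z_i$ are equal and all $y_{ij}$ are equal. The members of a family have the same restriction, and no restriction is zero. Since $N\ge3$ and the sums $Z_0,Z_1$ are nonempty, the only other proportional restrictions are those of $r\pm\lambda$ and $r-z_2+z_1\pm\lambda$, with equal signs. Each of these two pairs is linearly independent. Generic rational $\xi',\xi''$ in the subspace therefore give at most $18+11-2=27$ classes.

On $z=y=s=0$ the function $h_0$ is bounded, so $H=cr+O(|\lambda|)$. The straight homotopy from $f$ to $(\lambda,p,cr)$ has no zero other than the origin. ////

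**Proof of Proposition 4.2** - Since $\omega=1$, there is a piecewise linear map $\Gamma:[0,1]^2\to K$ such that each $\Gamma(p,\cdot)$ is a path from vertex 1 to vertex 2. The path lies in $K_0$ for $p\le1/3$ and in $K_1$ for $p\ge2/3$. For $z\in K$, put $y_{ij}(z)=z_i/2$. Checking the terms one at a time gives two facts for $p\in[0,1]$.

- $Q=0$ if $z=\Gamma(p,t')$ for some $t'$, $y=y(z)$, and $r=z_2-z_1$.
- $Q=A$ if $r\ge2$ and all $z_i$ and $y_{ij}$ equal $4$.

Moreover, $Q$ is 1-Lipschitz in $r$ and 6-Lipschitz in $p$, and $c>1$.

We first solve

$$\varphi(r)+Q(p,r,z,y)+t=e,\qquad 0\le t\le6, \tag{A.6}$$

for $p\in[0,1]$ and all real $e$.

1. For $e\le0$, take $z$ at vertex 1, $y=y(z)$, and $t=0$. On $r\le-1$ the left member increases strictly from $-\infty$ to $0$. Take the unique root.

2. For $0\le e\le\tau/2$, take $z=\Gamma(p,2e/\tau)$, $y=y(z)$, $r=z_2-z_1$, and $t=e$.

3. For $\tau/2\le e\le\tau$, move $(z,y,t)$ affinely in $e$ from its last value to $(4,\dots,4,6)$. Then $0\le t-e\le6-\tau$. On $1\le r\le2$ the left member decreases strictly. It is at least $t\ge e$ at $r=1$, and at most $t-6+\tau\le e$ at $r=2$. Take the unique root. It equals $1$ when $e=\tau/2$ and $2$ when $e=\tau$.

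4. For $e\ge\tau$, keep $(z,y,t)$ fixed and take $r=2+(e-\tau)/c$.

The four pieces agree at their ends and are piecewise linear.

For $p\notin[0,1]$, let $\bar p$ be the nearer endpoint. Use the values of $(r,z,y)$ found at $(\bar p,e)$, and add $Q(\bar p,r,z,y)-Q(p,r,z,y)$ to $t$. The equality in Equation A.6 then holds for all $p$, the function $t$ is bounded, and

$$|t-3|\le3|p|+3|1-p|.$$

Let $t_1$ be the point of $[-3|p|,3|p|]$ nearest to $t-3$, and let $t_2=t-3-t_1$. Then $|t_2|\le3|1-p|$. The functions $s_1=t_1\,\mathrm{sign}\,p$ and $s_2=t_2\,\mathrm{sign}(1-p)$ are continuous and piecewise linear, and $\psi(p,s)=t$. We have solved $h=e$ on the whole $(p,e)$-plane. The quantities $r-e/c$, $z$, $y$, and $s$ have bounds that do not depend on $\Gamma$.

Now let $v=(\lambda,p,e)$. If $\lambda>0$, take $\lambda$ times the solution at $(p/\lambda,e/\lambda)$. If $\lambda\le0$, take $z=y=s=0$. Since $\partial h_0/\partial r\le1$ almost everywhere, the slope of $H$ in $r$ is then at least $c-1$, and $H=e$ has a unique root. In both cases

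$$(r,z,y,s)=(e/c,0,0,0)+O(|\lambda|),$$

uniformly and with a computable constant. The two definitions therefore join continuously at $\lambda=0$, and they satisfy the stated bound. ////

**Proof of Proposition 4.3** - Let $L_H$ be a rational Lipschitz constant of $H$, and put $\varepsilon_1=\tau/\big((L_H+1)(c+1)\big)$. By homogeneity we may rescale so that $\rho=c+1$. Evaluate $\xi$ at $v=(1,p,e)$ and replace its first two coordinates by $1$ and $p$. We obtain continuous functions $r,z,y,s$ of $(p,e)\in[0,1]\times[-c-1,c+1]$ with

$$|h(p,r,z,y,s)-e|\le\tau. \tag{A.7}$$

*The position of $r$.* If $r\ge-1$, then $h\ge-c$. Hence $r<-1$ when $e=-c-1$. If $r\le2$, then $h\le A+6=c+\tau$. Hence $r>2$ when $e=c+1$. If $r=2$, then $h\le\tau$. Hence $r\ne2$ when $e>2\tau$. By continuity, $r>2$ when $e=3\tau$.

*The position of $z$.* Restrict to the rectangle $[0,1]\times[-c-1,3\tau]$. Put $\kappa=4\tau=1/(4N^2)$ and $\vartheta=(N+1)\kappa$. Where $|r|\le1$, we have $\varphi=0$ and $\psi\ge0$, so Inequality A.7 shows that every term of $Q$ is at most $\kappa$. This has the following consequences.

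1. By (Q1) and (Q2), $-\kappa\le z_i\le1+\kappa$ and $|Z-1|\le\kappa$. So some $z_i\ge(1-\kappa)/N\ge\vartheta+1/(4N)$.

2. Suppose that $i<j$ are nonadjacent and $z_i,z_j>\vartheta\ge3\kappa$. By (Q4), $\kappa<y_{ij}\le1$. Then (Q5) equals $\min(y_{ij},z_j)>\kappa$, a contradiction. So the vertices with $z_i>\vartheta$ span a simplex of $K$.

3. If $r=-1$, then (Q3) gives $z_1\ge1-2\kappa$. Every other $z_i$ is then at most $3\kappa+(N-2)\kappa=\vartheta$. If $r=1$, the same holds with vertex 2 in place of vertex 1.

4. If $p=0$, then (Q6) gives $Z_0\le\kappa$, so $z_i\le N\kappa<\vartheta$ for every vertex outside $K_0$. If $p=1$, then (Q7) gives the same for $K_1$.

*The homotopy.* Define $\Psi(p,e)$ to be vertex 1 where $r\le-1$, and vertex 2 where $r\ge1$. Where $|r|\le1$, let it be the point with barycentric coordinates

$$\frac{\sigma(z_i-\vartheta)}{\sum_j\sigma(z_j-\vartheta)}.$$

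By statements 1 through 3, $\Psi$ is a continuous map from the rectangle into $K$. Each $\Psi(p,\cdot)$ is a path from vertex 1 to vertex 2. By statement 4, the path lies in the arc $K_0$ when $p=0$ and in the arc $K_1$ when $p=1$. The two arcs are therefore homotopic with fixed endpoints, and $\omega=1$.

For use in Theorem 5.2, note that the initial rescaling preserves Lipschitz constants and that the denominator above is at least $1/(4N)$. A Lipschitz bound for $\xi$ thus gives a computable one for $\Psi$. ////
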